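# Forks, Triangles, and Rotations: Sharp Limits on Exact DAG Recovery via Smooth Scores and the $L_1$ Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Li (2026) propose to learn a directed acyclic graph (DAG) without thresholding, by running proximal gradient on a smooth objective plus an $L_1$ penalty. Their guarantee assumes an irrepresentable condition. In low-dimensional regression, a change of loss removes that condition. We prove that for DAGs **no smooth loss removes it**, even when the noise is Gaussian with known, equal variances.

We determine the best irrepresentability margin that a smooth score can have at any given DAG. For a three-node fork with weights $a$ and $b$, it equals $1-\frac12\big||a|-|b|\big|$. For weak edges we prove a dichotomy. If the skeleton contains a triangle, every fixed nondegenerate $C^3$ score fails on asymptotically at least half of the weightings. If it does not, one explicit polynomial score recovers the graph in finitely many proximal steps from zero.

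## 1 Introduction

A causal graph is a pattern of zeros, and gradient methods rarely produce zeros. NOTEARS (Zheng et al., 2018) and its successors therefore end with a thresholding step. Wu and Li (2026) propose SPG-AHOC, which keeps the loss and the acyclicity penalty smooth and leaves the creation of zeros to the $L_1$ proximal map. They state a finite-time recovery theorem under an irrepresentable condition. They also assert, without proof, that this condition limits every $L_1$-based method.

**The Gap: One Loss vs. Every Loss.** The irrepresentable condition (Zhao and Yu, 2006; Wainwright, 2009) is a property of a particular loss. In regression with a full-rank design, the preconditioned loss $\|w-\hat w_{\rm OLS}\|^2$ always satisfies it (Jia and Rohe, 2015).

The known negative results for DAGs leave a similar repair open. Wei et al. (2020) and Wu et al. (2026) show that smooth *constraints* degenerate on DAGs, which leaves the choice of support to the score. Jin et al. (2024) show that the $L_1$-penalized *likelihood* can be inconsistent when noise variances are free, because a wrong DAG can have the same covariance and a smaller $L_1$ norm. To our knowledge, no earlier bound covers all smooth scores in an identifiable model.

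**Our Answer: Noise Rotations.** Suppose that no directed path joins nodes $i$ and $j$. We may mix a little of the noise of $i$ into $j$, or of $j$ into $i$. Both operations give DAGs, and their distributions agree to first order. Every smooth consistent score is therefore flat to second order along their difference, while the $L_1$ norm may decrease along it.

**Contributions.**

- **Rotation Barrier (Theorem 2.9).** We give a formula for the optimal margin over all smooth scores. A single score approaches it simultaneously on all DAGs with weights in a prescribed range.
- **Triangle Barrier (Theorem 2.11).** Small weights do not help a fixed score on any graph containing a triangle.
- **Matching Construction (Theorem 3.3).** A degree-six polynomial score recovers all weak triangle-free DAGs in finite time, with no acyclicity penalty.

We also show that the recovery theorem of Wu and Li is false for the least-squares loss they use (Proposition 2.6).

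## 2 Theoretical Analysis of Smooth Scores

### 2.1 Setting and Axioms

Let $\mathcal W$ be the space of real $d\times d$ matrices with zero diagonal, with basis $E_{ij}$. The entry $W_{ij}$ is the weight of $i\to j$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|$ is the Frobenius norm. Gradients and Hessians are taken in $W\in\mathcal W$.

The data are $n$ independent row vectors $X=XW^*+Z$, where $W^*$ is a DAG and $Z\sim N(0,I)$. Their precision matrix is $\Theta(W^*)$, where
$$\Theta(W)=(I-W)(I-W)^\top .$$
It determines $W^*$ (Peters and Bühlmann, 2014). Let $\hat\Sigma$ be the sample second-moment matrix and let $\hat\Theta=\hat\Sigma^{-1}$. We study objectives
$$\Psi(W)=F(W,\hat\Theta)+P(W)+\lambda\|W\|_1, \tag{1}$$
where $F$ is the *score* and $P$ is a $C^1$ acyclicity penalty. The penalty may depend on $n$ and $\lambda$, but the score may not. A score is *admissible* if it satisfies two axioms.

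**Axiom 2.1 (Smoothness).** $F$ is $C^2$ in $(W,\Theta)$ near every pair $(W,\Theta(W))$ with $W$ a DAG.

**Axiom 2.2 (Calibration).** $\nabla F(W,\Theta(W))=0$ for every DAG $W$.

*Consequence of Violation: If Axiom 2.2 fails at $W^*$, stationary points of (1) cannot converge to $W^*$ while $\lambda$, the sampling error and the gradient of $P$ at those points tend to zero.*

### 2.2 The Margin Decides Recovery

For a nonempty DAG $W$, write $S$ for its support, $S^c$ for the other off-diagonal positions, and $s=\operatorname{sign}(W)$. We view $\mathbb R^S$ as a subspace of $\mathcal W$. Put $H=H(W)=\nabla^2F(W,\Theta(W))$.

**Definition 2.3 (Margin).** If $H_{SS}\succ0$, set
$$V=H_{SS}^{-1}s\in\mathbb R^S,\qquad z=HV,\qquad \gamma_F(W)=1-\|z_{S^c}\|_\infty .$$

Note that $z_S=s$. The condition $H_{SS}\succ0$ is the restricted strong convexity of Wu and Li (their Assumption 3.1). Their irrepresentable condition (Assumption 3.3), applied to $H$, implies $\gamma_F>0$.

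**Lemma 2.4 (Recovery Criterion).** Let $F$ be admissible, with $H_{SS}\succ0$ at $W^*$. There are $r_0,\tau>0$ with the following property. Put $\mathbb B=\{W\in\mathbb R^S:\|W-W^*\|\le r_0\}$, and suppose that
$$0<\lambda\le\tau,\qquad \|\hat\Theta-\Theta(W^*)\|\le\tau\lambda,\qquad \sup_{\mathbb B}\|\nabla P\|\le\tau\lambda .$$

1. If $\gamma_F(W^*)<0$, no point of $\mathbb B$ is stationary for (1).
2. If $\gamma_F(W^*)>0$, then $\mathbb B$ contains a stationary point with sign pattern $s$. Every fixed-step proximal gradient sequence converging to it has sign pattern $s$ after finitely many steps.

The first two hypotheses hold with probability tending to one when $\lambda\to0$ and $\sqrt n\lambda\to\infty$.

**Remark 2.5 (Penalties Covered).** A nonnegative $C^1$ penalty that vanishes on DAGs has zero gradient on $\mathbb B$, whatever its multiplier. The SPG-AHOC penalty $\mu\tilde h+\frac\rho2\tilde h^2$ with smoothing parameter $\delta$ has gradient $O(\mu\delta+\rho\delta^2)$ on $\mathbb B$ (Appendix A.2). It is therefore covered in the small-$\delta$ regime of Wu and Li.

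### 2.3 An Intermediate Step: The Standard Scores

**Proposition 2.6.** Let $W^*$ be any nonempty DAG.

1. Take the least-squares score, and let $P$ be even in each entry, as in SPG-AHOC. Assume restricted strong convexity with constant $\kappa$, and $\min_{e\in S}|W^*_e|\ge4\lambda/\kappa$. With probability $1-e^{-\Omega(n)}$, no two consecutive proximal gradient iterates both have support $S$.
2. The Gaussian likelihood score $\frac12\operatorname{tr}\big[(I-W)^\top\Theta^{-1}(I-W)\big]-\log\det(I-W)$ is admissible, but $\gamma_F(W^*)\le0$.

*Implication: Theorem 3.7 of Wu and Li fails for least squares. Its hypotheses hold, for example, for one edge on two nodes with small $\lambda$ and $\delta$. Step 1.3 of its proof implicitly uses Axiom 2.2, which least squares violates.*

### 2.4 Core Finding 1: The Rotation Barrier

Call distinct nodes *incomparable* if neither has a directed path to the other. For $i\ne j$ and $W\in\mathcal W$, define
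$$N^{ij}(W)=E_{ij}-E_{ji}-\sum_{k\ne i,j}\big(W_{ki}E_{kj}-W_{kj}E_{ki}\big). \tag{2}$$
For incomparable nodes this equals $(I-W)(E_{ij}-E_{ji})$. Let $\mathcal N(W)$ be the span of these matrices over all incomparable pairs.

**Lemma 2.7 (Forced Kernel).** For every admissible score and every DAG $W$, the Hessian $H(W)$ vanishes on $\mathcal N(W)$. Moreover, $\mathcal N(W)\cap\mathbb R^S=\{0\}$.

**Definition 2.8 (Optimal Margin).** Set
$$\gamma^*(W)=1-\max_{0\ne N\in\mathcal N(W)}\frac{\langle s,N\rangle}{\|N_{S^c}\|_1},$$
with $\gamma^*(W)=1$ if $\mathcal N(W)=\{0\}$.

**Theorem 2.9 (Rotation Barrier).**

1. Every admissible score satisfies $\gamma_F(W)\le\gamma^*(W)$ at every nonempty DAG where $H_{SS}\succ0$.
2. Let $\beta,\varepsilon>0$ and $R\ge1$. There is one admissible $C^\infty$ score with $H_{SS}\succ0$ and $\gamma_F(W)\ge\gamma^*(W)-\varepsilon$ at every nonempty DAG whose edge magnitudes lie in $[\beta,R\beta]$.

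*Implication: Outside the boundary case $\gamma^*=0$, a linear program in $W$ decides whether any admissible score can recover $W$ in the sense of Lemma 2.4. The answer is already negative for an open set of three-node forks (Section 4.1).*

The same obstruction applies to concave penalties.

**Corollary 2.10 (Flat Penalties Are Necessary).** Replace $\|W\|_1$ in (1) by $\sum_e p(|W_e|)$, where $p$ is a fixed $C^1$, concave, nondecreasing function with $p'(0)=1$. Suppose that $p'(a)>0$ for some $a>0$, and let $b>(2+a)/p'(a)$. At the fork $W^*=aE_{12}+bE_{13}$, the conclusion of Lemma 2.4(1) holds for every admissible score with $H_{SS}\succ0$.

Thus a penalty that works for all edge magnitudes above $\beta$ must be constant above $\beta$. The quasi-MCP penalty used by Deng et al. (2026) has this shape.

### 2.5 Core Finding 2: The Triangle Barrier

For fixed $d$, the optimal margin tends to $1$ as the weights shrink. However, the score in Theorem 2.9(2) is tuned to their scale. A fixed score meets a second obstruction.

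A *triangle* is a set of three pairwise adjacent nodes. A score is *sign-equivariant* if $F(DWD,D\Theta D)=F(W,\Theta)$ for every diagonal matrix $D$ with entries $\pm1$. This means that it is unaffected by replacing a variable with its negative.

**Theorem 2.11 (Triangle Barrier).** Let $S$ be the edge set of a DAG containing a triangle. Let $F$ be an admissible $C^3$ score with $H(0)_{SS}\succ0$.

1. If the entries $U_e$, $e\in S$, are independent and uniform on $[-R,-1]\cup[1,R]$, with $R>1$, then
$$\liminf_{\beta\to0^+}\ \Pr\big[\gamma_F(\beta U)<0\big]\ge\tfrac12 .$$
2. Suppose that $F$ is sign-equivariant. For every $U$ with support $S$ and every $(i,j)\in S$, the matrix $z$ at $\beta U$ satisfies
$$1-s_{ij}z_{ji}=\beta\sum_k\sigma_{ijk}\big(|U_{ki}|-|U_{kj}|\big)+o(\beta). \tag{3}$$
Here $k$ ranges over the nodes forming a triangle with $i$ and $j$, and $\sigma_{ijk}$ is the product of the three edge signs. If all weights of $U$ are positive, then $\gamma_F(\beta U)<0$ for all small $\beta>0$.

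*Implication: The leading term of (3) does not involve the score, so no sign-equivariant design can change it.*

## 3 Theoretical Guarantees: Recovery Without Triangles

We now show that triangles are the only obstruction for weak edges of comparable size.

### 3.1 Score and Statistical Assumptions

For constants $c,M>0$, define
$$r_{ij}=(W_{ij}+W_{ji})(1-cW_{ij}W_{ji})-(WW^\top)_{ij}+\Theta_{ij},$$
$$q_i=\sum_jW_{ij}(W_{ij}+W_{ji})+1-\Theta_{ii},$$
$$F(W,\Theta)=\frac12\sum_{i<j}r_{ij}^2+\frac M2\sum_iq_i^2. \tag{4}$$
All residuals vanish when $W$ is a DAG and $\Theta=\Theta(W)$, so $F$ is admissible. It is also sign-equivariant, and $H(0)_{SS}=I$.

The residuals $r_{ij}$ find the skeleton, and the $q_i$ orient it. The factor containing $c$ lets the $L_1$ penalty set reversed edges exactly to zero.

**Assumption 3.1 (Weak Triangle-Free Graph).** $W^*$ is a nonempty DAG with no triangle, and its edge magnitudes lie in $[\beta,R\beta]$.

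**Assumption 3.2 (Data Accuracy).** $\lambda=\beta/c$ and $\|\hat\Theta-\Theta(W^*)\|_\infty\le\lambda\beta$.

### 3.2 Main Result

**Theorem 3.3 (Finite-Time Recovery).** For every $d\ge2$ and $R\ge1$ there are $M,c,\beta_0,C_0>0$ such that the following hold for the score (4), whenever Assumption 3.1 holds with $\beta\le\beta_0$.

1. **Positive Margin:** $H_{SS}\succeq\frac12I$ and $\gamma_F(W^*)\ge\beta^2$.
2. **Exact Signs:** Under Assumption 3.2, run proximal gradient on (1) with $P=0$, $W_0=0$ and step size $1/3$. Then $\operatorname{sign}(W_k)=\operatorname{sign}(W^*)$ for all but at most $C_0\beta^{-4}$ indices $k$.
3. **Sample Size:** With $\lambda=\beta/c$, Assumption 3.2 holds with probability at least $1-C_0\exp(-n\beta^4/C_0)$.

**Remark 3.4 (Optimality in $\beta$).** No admissible $C^4$ score with $H(0)_{SS}\succ0$ guarantees a margin of larger order than $\beta^2$. No estimator succeeds with $o(\beta^{-4})$ samples. Both facts are checked in Appendix D.4.

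**Table 1: Theoretical Comparison.**

| Score | Calibrated | Outcome |
|---|---|---|
| Least squares (SPG-AHOC) | No | Does not keep the true support |
| Gaussian likelihood | Yes | $\gamma_F\le0$ on every nonempty DAG |
| Any admissible score | Yes | $\gamma_F\le\gamma^*$ |
| Score of Theorem 2.9(2) | Yes | $\gamma_F\ge\gamma^*-\varepsilon$ on a given weight range |
| Polynomial score (4) | Yes | Recovers weak triangle-free DAGs from zero |

## 4 Worked Examples

The following are exact calculations. We report no simulations.

### 4.1 The Fork

Let $d=3$ and $W=aE_{12}+bE_{13}$. The only incomparable pair is $\{2,3\}$, and
$$N^{23}=E_{23}-E_{32}-aE_{13}+bE_{12}.$$
Hence
$$\gamma^*(W)=1-\tfrac12\big||a|-|b|\big| .$$
For instance, every admissible score has margin at most $-\frac12$ at $(a,b)=(1,4)$.

### 4.2 Shared Parents

Let $m$ sources each point to $i$ with weight $a$ and to $j$ with weight $b>a>0$. Then $\langle s,N^{ij}\rangle=m(b-a)$ and $\|N^{ij}_{S^c}\|_1=2$, so $\gamma^*\le1-m(b-a)/2$.

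Taking $m=5$, $a=\frac12$ and $b=1$ gives $\gamma^*\le-\frac14$ within the weight range of Wu and Li's experiments. This graph has no triangle, so Theorem 3.3 needs its restriction to weak edges.

### 4.3 The Feed-Forward Loop

Let $W=aE_{12}+bE_{13}+wE_{23}$ with positive weights, and take the likelihood score. Formula (6) below gives $V_{12}=1$, $V_{13}=1-a+a^2$ and $V_{23}=1-a$. Therefore
$$z_{31}=V_{13}+wV_{12}+aV_{23}=1+w,$$
in agreement with (3).

## 5 Limitations and Future Work

**Scope of the Barriers.** The lower bounds concern stationary points of (1) near the truth, under restricted strong convexity, with $\lambda$ small but dominating the sampling error. They do not apply to hard or nonsmooth acyclicity constraints, to thresholding, or to scores that depend on $\lambda$. We do not decide the case of zero margin.

**Dimension.** The constants in Theorem 3.3 depend on $d$ and $R$ and have not been optimized. The score in Theorem 2.9(2) is an existence result, and we do not claim that it can be evaluated efficiently.

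## 6 Conclusion

Exact DAG recovery by a smooth objective and an $L_1$ proximal step has limits that no choice of loss removes. The optimal margin at a given DAG is $\gamma^*$. For weak edges of comparable size, a fixed nondegenerate $C^3$ score can recover every weighting of a graph exactly when the graph has no triangle.

## Impact Statement

This work is theoretical. It cautions against treating the exact zeros of a proximal method as evidence that the estimated causal graph is correct.

## Appendix A: Proofs for Sections 2.2 and 2.3

For a DAG $W$, write $B=(I-W)^{-1}$. Then $B_{ik}\ne0$ only if $k=i$ or $k$ is a descendant of $i$. The covariance matrix is $\Sigma=B^\top B$.

### A.1 Proof of Lemma 2.4

Assume $\gamma_F\ne0$. Take $r_0<\min_{e\in S}|W_e^*|$, so that every point of $\mathbb B$ has sign pattern $s$. For $W=W^*+\Delta\in\mathbb B$, put
$$\hat z=-\big(\nabla F(W,\hat\Theta)+\nabla P(W)\big)/\lambda .$$
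The point $W$ is stationary exactly when $\hat z_S=s$ and $\|\hat z_{S^c}\|_\infty\le1$.

**Step 1: Linearization.** By the two axioms,
$$\lambda\hat z=-H\Delta+\varrho,\qquad \|\varrho\|\le\omega\|\Delta\|+C\tau\lambda ,$$
where $C$ is fixed and $\omega\to0$ as $r_0\to0$. Let $\kappa$ be the least eigenvalue of $H_{SS}$, and require $\omega\le\kappa/2$ and $\tau\le1$.

Suppose that $\hat z_S=s$. Then $\Delta=H_{SS}^{-1}(\varrho_S-\lambda s)$, so $\|\Delta\|\le C'\lambda$ for a fixed $C'$. Substitution gives
$$\hat z-z=\big(\varrho-H_{\cdot S}H_{SS}^{-1}\varrho_S\big)/\lambda,\qquad \|\varrho\|/\lambda\le C'\omega+C\tau. \tag{5}$$
For small $r_0$ and $\tau$ we obtain $\|\hat z-z\|_\infty<|\gamma_F|$. This proves part 1.

**Step 2: Existence.** Let $\gamma_F>0$. On the sphere $\|\Delta\|=r_0$ in $\mathbb R^S$, the derivative of $\Psi$ in direction $\Delta$ is
$$\langle H\Delta-\varrho+\lambda s,\Delta\rangle\ge\tfrac\kappa2r_0^2-(C\tau+\|s\|)\lambda r_0 .$$
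This is positive for small $\tau$. A minimizer of $\Psi$ on $\mathbb B$ is therefore in the relative interior, and so has $\hat z_S=s$. By Step 1 it has $\|\hat z_{S^c}\|_\infty<1$ and is stationary.

**Step 3: Identification.** Let iterates with step size $\eta$ converge to this point. For $e\in S^c$, the input to soft thresholding tends to $\eta\lambda\hat z_e\in(-\eta\lambda,\eta\lambda)$. That coordinate is eventually zero. The signs on $S$ are eventually correct by convergence. ∎

### A.2 The Smoothed Penalty in Remark 2.5

The smoothed constraint is $\tilde h(W)=g(T_\delta(W))$, where, for fixed $\alpha\in[0,1)$ and $\epsilon>0$,
$$T_\delta(W)_e=\alpha W_e^2+(1-\alpha)\sqrt{W_e^2+\delta^2},\qquad g(T)=\operatorname{tr}\exp\frac{T}{\|T\|+\epsilon}-d .$$
On $\mathbb B$, the partial derivatives of $\tilde h$ in $S^c$ vanish by evenness.

The function $g$ is smooth near the compact set $T_0(\mathbb B)\subset\mathbb R^S\setminus\{0\}$. It vanishes on $\mathbb R^S$, so its partial derivatives in $S$ vanish on $T_0(\mathbb B)$. Finally, $T_\delta-T_0=O(\delta)$, and the derivatives of $T_\delta$ are bounded on $\mathbb B$. Hence both $\tilde h$ and $\nabla\tilde h$ are $O(\delta)$ on $\mathbb B$. ∎

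### A.3 Proof of Proposition 2.6

Let $j$ be the first non-source node in a topological order, and let $i$ be a parent of $j$. All parents of $j$ are sources, so they are independent with unit variance. In particular, $\Sigma_{ij}=W^*_{ij}$.

**(1)** Normalize the loss so that its gradient is $\hat\Sigma(W-I)$. With probability $1-e^{-\Omega(n)}$, we have $\hat\Sigma_{ii}\le2$ and $|\hat\Sigma_{ij}|>|W^*_{ij}|/2$. Restricted strong convexity in direction $E_{ij}$ gives $\kappa\le2$. Thus
$$\lambda\le|W^*_{ij}|/2<|\hat\Sigma_{ij}|.$$

If $W$ has support $S$, its $i$-th column is zero. The $(j,i)$ derivative of the loss is then $-\hat\Sigma_{ij}$, and that of $P$ is zero by evenness. A step of any size $\eta>0$ gives the $(j,i)$ entry magnitude $\eta(|\hat\Sigma_{ij}|-\lambda)>0$. But $(j,i)\notin S$.

**(2)** The gradient is the off-diagonal part of $-\Theta^{-1}(I-W)+(I-W)^{-\top}$, which vanishes when $\Theta=\Theta(W)$. Differentiating gives
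$$HV=\operatorname{offdiag}\big[\Sigma V+(BVB)^\top\big]. \tag{6}$$
For $V\in\mathbb R^S$, the second term vanishes on $S$ by acyclicity. So $H_{SS}$ is block diagonal, and its blocks are the covariance matrices of the parent sets.

The block of $j$ is the identity, whence $V_{ij}=s_{ij}$. Column $i$ of $V$ is zero, and the only path from $i$ to $j$ is the edge itself. Therefore $z_{ji}=(BVB)_{ij}=s_{ij}$, and $\gamma_F\le0$. ∎

## Appendix B: Proof of the Rotation Barrier

### B.1 Proof of Lemma 2.7

Let $i$ and $j$ be incomparable, and put $\Delta^{ij}=(I-W)E_{ij}$. This matrix is supported on edges into $j$ from $i$ and from the parents of $i$. None of those nodes is $j$ or a descendant of $j$. Hence $W+t\Delta^{ij}$ is a DAG for every $t$.

Since $I-W-t\Delta^{ij}=(I-W)(I-tE_{ij})$,
$$\frac{d}{dt}\Big|_{t=0}\Theta(W+t\Delta^{ij})=-(I-W)(E_{ij}+E_{ji})(I-W)^\top .$$
Let $J$ be the derivative of $\nabla F$ in $\Theta$ at $(W,\Theta(W))$. Differentiating Axiom 2.2 along this line gives
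$$H\Delta^{ij}=J\big[(I-W)(E_{ij}+E_{ji})(I-W)^\top\big].$$
The right side is symmetric in $i$ and $j$. Thus $HN^{ij}=H(\Delta^{ij}-\Delta^{ji})=0$.

Every $N\in\mathcal N(W)$ equals $(I-W)K$ with $K$ antisymmetric. If $N\in\mathbb R^S$, then $K=BN$ is strictly triangular in a topological order. This forces $K=0$. ∎

### B.2 Proof of Theorem 2.9(1)

For $N\in\mathcal N(W)$, symmetry of $H$ gives $\langle z,N\rangle=\langle V,HN\rangle=0$. Therefore
$$\langle s,N\rangle=-\langle z_{S^c},N_{S^c}\rangle\le(1-\gamma_F)\|N_{S^c}\|_1 .$$
Maximizing over $N$ proves the claim. If $\mathcal N(W)=\{0\}$, it is the trivial bound $\gamma_F\le1$. ∎

### B.3 Proof of Theorem 2.9(2)

Let $\varphi(W,\Theta)$ list the entries of $\Theta(W)-\Theta$ and the products $\prod_{e\in C}W_e$ over all simple directed cycles $C$ on the $d$ nodes. It vanishes exactly when $W$ is a DAG and $\Theta=\Theta(W)$. Let $A(W)$ be its Jacobian in $W$, which does not depend on $\Theta$.

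**Step 1: The Kernel of $A(W)$ Is $\mathcal N(W)$ at Every DAG.** The score $\frac12\|\varphi\|^2$ is admissible, with Hessian $A^\top A$. Lemma 2.7 gives $\mathcal N\subseteq\ker A$.

Conversely, let $A\Delta=0$ and put $K=B\Delta$. The first group of equations reads $(I-W)(K+K^\top)(I-W)^\top=0$, so $K$ is antisymmetric.

If $k$ is a descendant of $j$, close a path from $j$ to $k$ with the edge $(k,j)$. The derivative of that cycle product is a nonzero multiple of $\Delta_{kj}$, so $\Delta_{kj}=0$. Consequently $K_{ij}=\sum_kB_{ik}\Delta_{kj}=0$ whenever $i$ is a descendant of $j$. By antisymmetry, $K$ is supported on incomparable pairs. Hence $\Delta\in\mathcal N$.

**Step 2: A Smooth Certificate.** Fix a nonempty acyclic sign pattern $s$, and work on the orthant $O_s=\{W:\operatorname{sign}(W)=s\}$. The incomparable pairs are constant there. Their matrices $N^{ij}$, $i<j$, have linearly independent restrictions to $S^c$ by Lemma 2.7. It follows that $\gamma^*$ is continuous on $O_s$, and that
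$$\mathcal Z(W)=\{z:z_S=s,\ z\perp\mathcal N(W)\}$$
is a nonempty affine space varying smoothly with $W$.

The functional $N_{S^c}\mapsto-\langle s,N\rangle$ has norm $1-\gamma^*$ on its domain, a subspace of $\ell_1(S^c)$. By Hahn–Banach, some $z\in\mathcal Z(W)$ has $\|z_{S^c}\|_\infty=1-\gamma^*(W)$.

Projecting this $z$ orthogonally onto $\mathcal Z(W')$ gives a smooth choice that is $\varepsilon$-optimal for $W'$ near $W$. All the requirements are convex in $z$. A partition of unity therefore gives a smooth $z(W)\in\mathcal Z(W)$ on $O_s$ with
$$\|z(W)_{S^c}\|_\infty\le1-\gamma^*(W)+\varepsilon .$$

**Step 3: The Target Hessian.** Let $\Pi(W)$ be the orthogonal projection onto $(\mathcal N(W)+\mathbb Rs)^\perp$. Viewing $z=z(W)$ as a vector, put
$$\bar H=zz^\top/|S|+\Pi .$$
This operator is smooth on $O_s$ and positive semidefinite. Since $\langle z,s\rangle=|S|$ and $z\perp\mathcal N$, we have $\bar Hs=z$ and $\ker\bar H=\mathcal N$. Thus $\bar H_{SS}\succ0$, and Definition 2.3 applied to $\bar H$ returns $V=s$ and the chosen $z$.

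**Step 4: The Score.** By Step 1, $A$ has constant rank on $O_s$, so its pseudoinverse $A^+$ is smooth there. The matrix $Q=(A^+)^\top\bar HA^+$ is positive semidefinite and satisfies $A^\top QA=\bar H$.

The boxes $\{W\in O_s:\beta\le|W_e|\le R\beta\text{ for }e\in S\}$ are finitely many disjoint compact sets. Near each box, compose $Q$ with the projection onto $\mathbb R^S$. Patching with nonnegative cutoffs of disjoint support gives a smooth positive semidefinite $Q$ on all of $\mathcal W$, unchanged on the boxes. Then
$$F=\tfrac12\varphi^\top Q(W)\varphi+\|\varphi\|^4$$
is admissible and has Hessian $\bar H$ on every box. ∎

### B.4 Proof of Corollary 2.10

Stationarity now requires $\hat z_e=p'(W_e)$ on $S$ and $\|\hat z_{S^c}\|_\infty\le1$. Put $z'=H_{\cdot S}H_{SS}^{-1}(p'(a),p'(b))^\top$. The argument for (5), with continuity of $p'$, makes $\hat z$ arbitrarily close to $z'$ when $r_0$ and $\tau$ are small.

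Lemma 2.7 gives $\langle z',N^{23}\rangle=0$, that is,
$$z'_{32}-z'_{23}=b\,p'(a)-a\,p'(b)>2 .$$
Hence $\|z'_{S^c}\|_\infty>1$, which contradicts stationarity. ∎

## Appendix C: Proof of the Triangle Barrier (Theorem 2.11)

The map $H(W)=\nabla^2F(W,\Theta(W))$ is defined and $C^1$ for all $W\in\mathcal W$ near $0$. Fix $(i,j)\in S$ and a matrix $U$ with support $S$ and sign pattern $s$.

**Step 1: Differentiate the Forced Kernel.** Put $\Phi(W)=H(W)N^{ij}(W)$. If $\{a,b\}\ne\{i,j\}$, then $i$ and $j$ are incomparable in the DAG $tE_{ab}$. Lemma 2.7 gives $\Phi(tE_{ab})=0$, and also $\Phi(0)=0$. Since $U_{ji}=0$,
$$\Phi(\beta U)=\beta U_{ij}v+o(\beta),\qquad v=\frac{d}{dt}\Big|_{t=0}H(tE_{ij})(E_{ij}-E_{ji}).$$
The matrix $v$ does not depend on $U$.

**Step 2: Expand the Margin.** As $\beta\to0^+$, the matrices $V$ and $z$ at $\beta U$ tend to
$$V^0=H(0)_{SS}^{-1}s,\qquad z^0=H(0)V^0 .$$
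Both are linear in $s$. All pairs are incomparable in the empty graph, so Lemma 2.7 shows that $z^0$ is a symmetric matrix. On each adjacent pair it therefore equals the sign of the edge.

Expand the identity $\langle z,N^{ij}(\beta U)\rangle=\langle V,\Phi(\beta U)\rangle$ using (2), and multiply by $s_{ij}$. This gives
$$\gamma_F(\beta U)\le1-s_{ij}z_{ji}=\beta\,m(U)+o(\beta), \tag{7}$$
where
$$m(U)=s_{ij}\Big[\sum_{k\ne i,j}\big(U_{ki}z^0_{kj}-U_{kj}z^0_{ki}\big)+U_{ij}\langle V^0,v\rangle\Big].$$
Each term has three factors that change sign with $U$. Hence $m(-U)=-m(U)$.

**Step 3: Part 1.** Choose a triangle $\{i,j,k\}$ whose last node in a topological order is $j$. On each orthant, $m$ is linear in $U$, and the coefficient of $U_{kj}$ is $-s_{ij}z^0_{ki}=\pm1$. Thus $m(U)\ne0$ almost surely. Oddness gives $\Pr[m(U)<0]=\frac12$. Now apply (7) and Fatou's lemma.

**Step 4: Part 2.** Write $T_D\Delta=D\Delta D$. Equivariance gives $H(T_DW)=T_DH(W)T_D$. So $H(0)$ preserves each joint eigenspace $\operatorname{span}\{E_{ab},E_{ba}\}$ of the maps $T_D$. It follows that $z^0$ vanishes on non-adjacent pairs.

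With $\chi=D_{ii}D_{jj}$, the same relation gives
$$H(\chi tE_{ij})(E_{ij}-E_{ji})=\chi\,T_DH(tE_{ij})(E_{ij}-E_{ji}).$$
Differentiating yields $v=T_Dv$ for every $D$. Since $v$ has zero diagonal, $v=0$. Equation (7) now becomes (3).

Suppose that all weights are positive. Let $i$ be the earliest node, in a topological order, that lies in any triangle. Let $j$ be another node of such a triangle. Then $(i,j)\in S$, and $U_{ki}=0$ for every $k$ in (3). Taking $j$ to be the last node of that triangle makes some $U_{kj}$ positive. The sum in (3) is therefore negative. ∎

## Appendix D: Proof of Finite-Time Recovery (Theorem 3.3)

### D.1 Notation and Strategy

We choose $M\ge1$ first, then $c\ge4$, then $\beta_0$. Constants in $O(\cdot)$, and $C_1,C_2\ge1$, depend **only on $d$ and $R$**. The notation $o(\cdot)$ refers to $\beta\to0$ with $d,R,M,c$ fixed, uniformly over the matrices considered. Since $\lambda=\beta/c$, a term that is $o(\beta)$ is also $o(\lambda)$.

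For coefficients $\alpha_{ij}=\alpha_{ji}$ and $\nu_i$, put
$$g=\sum_{i<j}\alpha_{ij}\nabla r_{ij}+M\sum_i\nu_i\nabla q_i .$$
The choice $(\alpha,\nu)=(r,q)$ gives $g=\nabla F$. With $a=W_{ij}$ and $b=W_{ji}$, direct differentiation gives
$$g_{ij}=\alpha_{ij}(1-2cab-cb^2)-\sum_{k\ne i,j}\alpha_{ik}W_{kj}+M\big[\nu_i(2a+b)+\nu_jb\big].$$
Hence
$$g_{ji}-g_{ij}=-c\,\alpha_{ij}(a^2-b^2)+M(a+b)(\nu_j-\nu_i)+\sum_{k\ne i,j}\big(\alpha_{ik}W_{kj}-\alpha_{jk}W_{ki}\big). \tag{8}$$

Adjacency below always refers to $W^*$. Triangle-freeness enters only through the following observation.

$(\star)$ *If $i$ and $j$ are adjacent and $W$ vanishes on non-adjacent pairs, the last sum in (8) involves $\alpha$ only on non-adjacent pairs.*

### D.2 Stage 1: The Margin

At $W^*$ we have $\nabla r_{ij}=E_{ij}+E_{ji}+o(1)$ and $\nabla q_i=O(\beta)$. The residuals vanish at $(W^*,\Theta(W^*))$, so
$$H=\sum_{i<j}\nabla r_{ij}\nabla r_{ij}^\top+M\sum_i\nabla q_i\nabla q_i^\top .$$
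Thus $H_{SS}=I+o(1)$ and $V=s+o(1)$.

We have $z=g$ for $\alpha_{ij}=\langle\nabla r_{ij},V\rangle$ and $\nu_i=\langle\nabla q_i,V\rangle=O(\beta)$. For $(i,j)\in S$, this gives $\alpha_{ij}=s_{ij}+o(1)$. On non-adjacent pairs only the term $WW^\top$ contributes, so $\alpha_{ij}=O(\beta)$ and $z_{ij}=o(1)$ there.

For $(i,j)\in S$, equation (8) and $(\star)$ give
$$1-s_{ij}z_{ji}=c(1+o(1))(W^*_{ij})^2+O(M\beta^2).$$
This lies in $[\beta^2,1]$ when $c/M$ is large enough and $\beta$ is small. Part 1 follows.

### D.3 Stage 2: The Iterates

**Step 2.1: Confinement.** Put $u_{ij}=W^*_{ij}+W^*_{ji}$. On any ball about $0$ whose radius is a fixed multiple of $\beta$, even a multiple depending on $c$, Assumption 3.2 gives
$$r_{ij}=W_{ij}+W_{ji}-u_{ij}+o(\beta),\qquad \partial_{ij}F=r_{ij}+o(\beta),\qquad \|\nabla^2F\|_{\rm op}\le2+o(1). \tag{9}$$

For small $\beta$ we have $\Psi(0)\le C_1\beta^2$. The sublevel set $\Omega=\{\Psi\le\Psi(0)\}$ therefore lies in $\{\|W\|_1\le C_1c\beta\}$. By (9), one step from $\Omega$ lands in a larger ball of the same kind, on which $\nabla F$ is $3$-Lipschitz.

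For an $L$-Lipschitz gradient, a proximal step of size $\eta$ lowers the objective by at least $(1/\eta-L/2)$ times the squared step length (Beck, 2017, Chapter 10). By induction, all iterates lie in $\Omega$, and
$$\sum_k\|W_{k+1}-W_k\|^2\le C_1\beta^2 .$$

**Step 2.2: Most Iterates Are Nearly Stationary.** Call $W\in\Omega$ *nearly stationary* if
$$\|\nabla F(W,\hat\Theta)+\lambda\zeta\|_\infty\le\lambda\beta^2/4\quad\text{for some }\zeta\in\partial\|W\|_1 .$$
Optimality of the proximal step bounds this residual at $W_{k+1}$ by $6\|W_{k+1}-W_k\|$. So at most $1+576\,C_1c^2\beta^{-4}$ iterates are not nearly stationary. It remains to show that every nearly stationary $W$ has sign pattern $s$.

**Step 2.3: The Skeleton.** Write $a=W_{ij}$ and $b=W_{ji}$. By (9), both $\lambda\zeta_{ij}$ and $\lambda\zeta_{ji}$ equal $u_{ij}-a-b+o(\lambda)$. Hence $a$ and $b$ cannot have opposite signs. Two cases remain.

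- If $(a,b)\ne0$, let $\sigma$ be the sign of its nonzero entries. Then $\sigma u_{ij}=|a|+|b|+\lambda+o(\lambda)>0$.
- If $a=b=0$, then $|u_{ij}|\le\lambda+o(\lambda)<\beta$, so $u_{ij}=0$.

Thus $W$ has the true skeleton, and each nonzero entry has the sign of the corresponding true edge.

For $e=(i,j)\in S$, define
$$y_e=|W_{ji}|,\qquad t_e=|W_{ij}|+|W_{ji}|,\qquad Y=\sum_{e\in S}y_e .$$
Here $Y$ is the total reversed weight. We have shown that
$$t_e=|W^*_e|-\lambda(1+o(1))\in[\beta/2,R\beta],\qquad r_{ij}=-s_e\lambda(1+o(1)).$$
In particular, $\|W\|_\infty\le R\beta$ and $\|W-W^*\|_\infty\le Y+2\lambda$.

**Step 2.4: The Remaining Residuals.** On a non-adjacent pair,
$$r_{ik}=(W^*W^{*\top}-WW^\top)_{ik}+O(\lambda\beta)=O(\beta Y+\lambda\beta).$$
Send a flow of size $y_et_e$ along each true edge $e$, and let $f_i$ be the net inflow at node $i$. Then
$$q_i=\sum_{e\text{ out of }i}\big[(t_e-y_e)t_e-(W_e^*)^2\big]+\sum_{e\text{ into }i}y_et_e+O(\lambda\beta)=f_i+O(\lambda\beta).$$

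For $e=(i,j)\in S$, put $\Gamma_e=s_e(\partial_{ji}F-\partial_{ij}F)$. Apply (8) and $(\star)$, using $a^2-b^2=t_e^2-2t_ey_e$:
$$\Gamma_e=c\lambda(1+o(1))(t_e^2-2t_ey_e)+Mt_e(f_j-f_i)+O(M\lambda\beta^2+\beta^2Y).$$
Since $t_e\ge\beta/2$ and $c\lambda=\beta$, it follows that
$$\Gamma_e\ge(c/5-C_2M)\lambda\beta^2+Mt_e(f_j-f_i)-C_2\beta^2Y. \tag{10}$$
Now fix $M=4d^3C_2$. Then fix $c\ge5(C_2M+1)$, also large enough for Stage 1.

**Step 2.5: The Orientation.** If $y_e>0$, then $s_e\zeta_{ji}=1\ge s_e\zeta_{ij}$. Near stationarity then gives $\Gamma_e\le\lambda\beta^2/2$.

Multiply (10) by $y_e$ and sum over $S$. The definition of net inflow gives $\sum_ey_et_e(f_j-f_i)=\|f\|^2$. Therefore
$$\tfrac12\lambda\beta^2Y\ge\lambda\beta^2Y+M\|f\|^2-C_2\beta^2Y^2. \tag{11}$$

Let $\pi_i\in\{1,\dots,d\}$ be the position of node $i$ in a topological order of $W^*$. Then
$$d^{3/2}\|f\|\ge\sum_i\pi_if_i=\sum_{e=(i,j)\in S}y_et_e(\pi_j-\pi_i)\ge\beta Y/2 .$$
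Thus $M\|f\|^2\ge C_2\beta^2Y^2$, and (11) forces $Y=0$. Together with Step 2.3, this gives $\operatorname{sign}(W)=s$ and proves part 2.

### D.4 Stage 3: Sample Size and Optimality

We have $\Sigma=I+O(\beta)$. Bernstein's inequality gives, for $0<t\le1$ and a constant $C$ depending only on $d$ and $R$,
$$\Pr\big[\|\hat\Sigma-\Sigma\|_\infty>t\big]\le Ce^{-nt^2/C}.$$
Matrix inversion is Lipschitz near $I$. Taking $t$ to be a small multiple of $\lambda\beta=\beta^2/c$ proves part 3. ∎

For Remark 3.4, note that Steps 1 and 2 of Appendix C do not use a triangle. For a $C^4$ score, the remainder in (7) is $O(\beta^2)$. One of $m(U)$ and $m(-U)$ is nonpositive, so one of $\pm\beta U$ has margin at most $O(\beta^2)$.

The two-node models $\beta E_{12}$ and $\beta E_{21}$ have Kullback–Leibler divergence $\beta^4/2$. By Pinsker's inequality, distinguishing them requires $n=\Omega(\beta^{-4})$. This two-point bound is standard; see Daskalakis et al. (2025) for the sample complexity of the model.

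## Appendix E: Comparison with Earlier Techniques

Lemma 2.4 adapts the usual Lasso argument (Zhao and Yu, 2006; Wainwright, 2009) and active-set identification (Hare and Lewis, 2004). The quantity $\gamma^*$ is a signed null-space constant of the kind used in compressed sensing (Cohen et al., 2009). The cycle products in Appendix B.3 appear in Wu et al. (2026).

Ghassami et al. (2020) use Givens rotations to characterize distribution equivalence of directed graphs with free noise variances. Building on this, Ng et al. (2020) assume triangle-freeness to analyze the $L_0$-penalized likelihood. Dettling et al. (2022) study irrepresentability near diagonal matrices for one fixed loss in Lyapunov models.

What is new here is that infinitesimal rotations form exactly the kernel shared by all admissible Hessians. This yields the score-independent limits of Theorems 2.9 and 2.11, and the constructions above show that both limits are sharp.
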